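# The Strength of $k$-Scenario Inequalities for the Stochastic Single-Node Flow Polytope with Negative Demands

Claude

*Autonomous unpublished manuscript*

When all demands are negative, every facet of a single-scenario single-node flow (SNF) polytope is known to remain a facet of the stochastic SNF polytope. We ask how well that polytope is approximated by these facets, and more generally by all valid inequalities involving at most $k$ scenarios. Our measure is the factor by which the second-stage flows must be divided, with the first-stage vector fixed, to reach the convex hull. For $n$ arcs, negative demands and any finite number of scenarios, we determine the order of the worst-case factor for every $k$. It is $(1+o(1))\ln n/\ln\ln n$ whenever $k\le n/\ln^2 n$. For $k=\lfloor n^{1+\gamma}\rfloor$, with $\gamma>0$ fixed and $1/\gamma$ not an integer, it converges to the integer $\lceil 1/\gamma\rceil$. The lower bounds hold even if all scenarios have the same capacities and demand.

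**Keywords:** stochastic mixed-integer programming, single-node flow, strength of valid inequalities

## 1. Introduction and Background

The extensive form of a two-stage stochastic mixed-integer program (SMIP) contains one block of recourse variables for each scenario, linked through common first-stage variables. Cutting planes for the deterministic problem can be added to each block separately. Inequalities that couple several blocks are harder to derive, so it is useful to know how many blocks must be coupled to obtain a good relaxation.

We study this question for the stochastic single-node flow (SNF) polytope of Mildebrath, Gonzalez, Hemmati and Schaefer [11], which extends the deterministic model of [12]. Let $(N^+,N^-)$ be a partition of a set $N$ of $n$ arcs, and let $\Omega$ be a finite set of scenarios. Writing $z(I)=\sum_{i\in I}z_i$, the polytope $S(\Omega)$ is the convex hull of

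$$X(\Omega):=\left\{\begin{array}{l}x\in\{0,1\}^n\\ y^\omega\in\mathbb R^n_+\ \ \forall\,\omega\in\Omega\end{array}\;\middle|\;\begin{array}{ll}y^\omega(N^+)-y^\omega(N^-)\ge d^\omega&\forall\,\omega\in\Omega\\ y_i^\omega\le u_i^\omega x_i&\forall\,i\in N,\ \omega\in\Omega\end{array}\right\}.$$

An arc is *open* if $x_i=1$. Throughout the paper we assume that

$$u_i^\omega>0\quad\text{and}\quad d^\omega<0\qquad\text{for all }i\in N,\ \omega\in\Omega.\tag{A}$$

Under (A), Corollary 2 of [11] shows that every facet-defining inequality of every single-scenario polytope is facet-defining for $S(\Omega)$. Karagoz, Mildebrath and Schaefer [8] later characterized facet preservation for more general SMIPs. These results do not measure how far the preserved facets, taken together, are from describing the hull. Mildebrath et al. propose inequalities with nonzero coefficients in several scenarios as a next step. We determine how much this step can achieve in the worst case.

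The closest quantitative work that we know of is by Dey, Molinaro and Wang [5]. For single-scenario cuts, they prove tight objective ratios of $2-1/|\Omega|$ for packing SMIPs and $|\Omega|$ for covering SMIPs. The single-scenario relaxation also underlies dual decomposition [4], which Dey, Molinaro and Xu [6] analyze on random packing programs. Sandıkçı, Kong and Schaefer [14] obtain a hierarchy of bounds from groups of scenarios.

If $N^+=\varnothing$, the optimal recourse profit is a monotone submodular function of the set of open arcs. The correlation gap bound [1, 3] then shows that single-scenario inequalities lose a factor of at most $e/(e-1)$. With arcs on both sides of the node, the profit need not be submodular, and the behavior is different.

Let $\rho(n,k)$ denote the worst-case loss of the inequalities involving at most $k$ scenarios, as defined in Section 2. Under (A), our contributions are as follows:

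1. We show that $\rho(n,k)$ descends an integer staircase. For each fixed integer $r\ge1$, its limiting value drops from $r+1$ to $r$ as $k$ crosses $n^{1+1/r}$. The drop occurs within a factor $\ln^2 n$ of this threshold.
2. We show that $\rho(n,k)=(1+o(1))\ln n/\ln\ln n$ for all $k\le n/\ln^2n$. In the worst case, coupling this many scenarios is asymptotically no better than using the facets of [11]. We also determine $\rho(n,k)$ up to an absolute constant factor for every $k$.
3. We attain the lower bounds with deterministic capacities and demand. On each fixed step of the staircase, and for any fixed accuracy, $O(k)$ scenarios suffice. The loss therefore persists when each inequality may involve a constant fraction of all scenarios.

The lower bound uses the standard union-bound construction of expanders (see [7]). The upper bound uses importance sampling, as in the sparsification of sums of submodular functions [2, 9, 13]. That work seeks $(1+\varepsilon)$-approximations. Our samples are generally too small for this, so we identify the part of the recourse profit that sampling does not control and bound it by a separate rounding scheme.

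## 2. The $k$-Scenario Closure

For $K\subseteq\Omega$, let $y^K=(y^\omega)_{\omega\in K}$. By (A), the zero flow is feasible in every scenario for every $x$. Hence $S(K)$ is the projection of $S(\Omega)$ onto the coordinates $(x,y^K)$. The *$k$-scenario closure*

$$C_k(\Omega):=\{(x,y)\mid (x,y^K)\in S(K)\text{ for all }K\subseteq\Omega\text{ with }1\le|K|\le k\}$$

is therefore the set of points satisfying all valid inequalities for $S(\Omega)$ that involve at most $k$ scenarios. These inequalities may use all of the $x$ variables. The *gap* of the closure is

$$\rho_k(\Omega):=\min\{\rho\ge1\mid (x,y/\rho)\in S(\Omega)\text{ for all }(x,y)\in C_k(\Omega)\}.$$

We let $\rho(n,k)$ be the supremum of $\rho_k(\Omega)$ over all instances with $n$ arcs that satisfy (A).

Equivalently, the gap is the largest factor by which the closure overestimates a linear recourse profit attainable in $S(\Omega)$ at the same $x$. Proposition 1 expresses it in terms of valid inequalities of the form

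$$q^{\mathrm T}y\le\tau+c^{\mathrm T}x,\qquad c\ge0,\quad\tau\ge0,\tag{V}$$

where $q=(q^\omega)_{\omega\in\Omega}$ may have entries of either sign.

**Proposition 1.** We have $\rho_k(\Omega)\le\max\{1,|\Omega|/k\}$. Moreover, for $\rho\ge1$, we have $\rho_k(\Omega)\le\rho$ if and only if $q^{\mathrm T}y\le\rho(\tau+c^{\mathrm T}x)$ holds on $C_k(\Omega)$ whenever (V) is valid for $S(\Omega)$.

*Proof.* If $k\ge|\Omega|$, then $C_k(\Omega)=S(\Omega)$. Otherwise, let $(x,y)\in C_k(\Omega)$. Averaging the points $(x,y^K,0)\in S(\Omega)$ over all $K$ of size $k$ gives $(x,ky/|\Omega|)$, which proves the first claim.

Opening an arc preserves feasibility. By convexity, $S(\Omega)$ is thus closed under increasing $x$ within $[0,1]^n$. It follows that $S(\Omega)$ is the intersection of $\{x\le\mathbf 1\}$ with $S(\Omega)+(\mathbb R^n_+\times\{0\})$. The latter polyhedron contains the origin and recedes in each direction $x_i$, so it is described by inequalities of the form (V). This proves the second claim. □

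Example 1 shows the conflict that produces a gap. One scenario needs arcs to be opened one at a time, while another needs them to be opened together.

**Example 1.** Let $N^+$ consist of $s$ arcs of capacity $1$. Let $N^-=\{a,b\}$, with capacities $1$ and $s$. There are two scenarios, each with demand $-\delta$, where $0<\delta<1$. Checking the cases $x_b=0$ and $x_b=1$ shows that

$$y_a^1+y_b^2\le\delta+x(N^+)+x_b$$

is valid. Set $x_a=1$ and $x_i=1/s$ for every other arc. Scenario 1 can attain $y_a^1=1$ by opening one uniformly random arc of $N^+$. Scenario 2 can attain $y_b^2=1$ by opening all of $N^+\cup\{b\}$ with probability $1/s$. Hence $\rho_1(\Omega)\ge2/(1+\delta+1/s)$.

The maximum of $y_a^1+y_b^2-x(N^+)-x_b$ is $\delta$ over $S(\Omega)$, but at least $1-1/s$ over $C_1(\Omega)$. The ratio of optimal net profits is thus unbounded even for fixed $n$, which is why we measure the gap by scaling flows.

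## 3. Instances with a Large Gap

We now construct instances with $r$ conflicting families of scenarios, arranged so that no $k$ scenarios reveal the conflict.

**Proposition 2.** There is an absolute constant $C$ with the following property. Let $n\ge2$, $k\ge1$, $r\ge2$ and $1/\varepsilon\ge10$ be integers such that

$$n\ge\frac{Cr\ln n}{\varepsilon}\qquad\text{and}\qquad\left[C\left(\frac r{\varepsilon^3}+\frac{r^2k\ln n}{\varepsilon^5n}\right)\right]^{r-1}\le n.\tag{1}$$

Then some instance with $n$ arcs satisfies (A) and has $\rho_k(\Omega)\ge(1-7\varepsilon)r$. It has $O(r^3(n+k)/\varepsilon^4)$ scenarios, all with the same capacities and demand.

We first describe the instance. Define

$$g=\lceil4\ln n\rceil,\qquad b=\frac g\varepsilon,\qquad m=b\left\lfloor\frac n{3rb}\right\rfloor,$$

$$D=\left\lceil\frac2\varepsilon+\frac{e^5kb}{\varepsilon^2m}\right\rceil,\qquad\eta=\frac{\varepsilon}{r(D+1)},\qquad G=1+\frac1{\varepsilon\eta}.$$

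All of these except $\eta$ are integers. For $C$ large enough, (1) implies that $n\ge3rb$, that $m\ge n/(6r)$, and that $G^{r-1}\le n/2$.

The set $N^-$ consists of disjoint sets $B_0,\dots,B_{r-1}$, each with $m$ arcs of capacity $1/b$. The remaining arcs, of which there are at least $2n/3$, form $N^+$ and have capacity $1$. Choose $A\subset N^+$ with $|A|=G^{r-1}$, and choose an arc $i_0\in N^+\setminus A$. Every demand is $-\varepsilon/n$.

For each *level* $\ell=0,\dots,r-1$, partition $A$ into $s_\ell:=G^\ell$ *blocks* of equal size. For each of these blocks, create

$$t_\ell:=\left\lceil\frac{r^2}{\varepsilon}+\frac{rm}{\varepsilon\eta b s_\ell}\right\rceil$$

scenarios. Let $\Omega_\ell$ be the set of scenarios of level $\ell$, and let $I_\omega$ be the block of scenario $\omega$. Since $\sum_\ell s_\ell\le n$,

$$|\Omega|\le n\left(1+\frac{r^2}{\varepsilon}\right)+\frac{r^3(D+1)m}{\varepsilon^2b}=O\!\left(\frac{r^3(n+k)}{\varepsilon^4}\right).$$

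The bounds $r/\varepsilon\le1/(\varepsilon\eta)\le n/2$ and $rm\le n/3$ also give $|\Omega_\ell|\le n^3$.

**Lemma 1.** One can assign to each $\omega\in\Omega_\ell$ a set $J_\omega\subseteq B_\ell$ of size $b$ so that the following hold at every level.

1. For every $K\subseteq\Omega_\ell$ with $|K|\le k$, there are sets $J'_\omega\subseteq J_\omega$ of size $b-g$, for $\omega\in K$, such that no arc belongs to more than $D$ of them.
2. For every family $\mathcal I$ of $a$ blocks of level $\ell$, and every $H\subseteq B_\ell$ with $|H|=\beta m$,

$$\frac1{t_\ell b}\sum_{\omega\in\Omega_\ell:\,I_\omega\in\mathcal I}|J_\omega\cap H|\le a\beta+\eta s_\ell\beta+\frac{2\varepsilon a}{r}.$$

*Proof.* Split $B_\ell$ into $b$ equal parts. Form each $J_\omega$ by choosing one uniformly random arc from each part, with all choices independent.

*Property 1.* For $K\subseteq\Omega_\ell$, call an arc *crowded* if it belongs to more than $D$ of the sets $J_\omega$, $\omega\in K$. Call a nonempty $K$ *bad* if each of these sets contains more than $g$ crowded arcs. If $|K|=\kappa\le k$, the number of crowded arcs is at most

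$$h:=\lfloor\kappa b/D\rfloor\le\min\{\kappa g/2,\ \varepsilon^2m/e^5\}.$$

If $K$ is bad, then $h\ge1$, and some set $H\subseteq B_\ell$ of size $h$ contains at least $g$ arcs of every $J_\omega$, $\omega\in K$. For fixed $H$ and $\omega$, this event has probability at most $(hb/m)^g/g!\le(eh/(\varepsilon m))^g$. There are at most $(em/h)^h\le(em/h)^{\kappa g/2}$ choices of $H$. A bad set of size $\kappa$ therefore exists with probability at most

$$\left[n^3\left(\frac{e^3h}{\varepsilon^2m}\right)^{g/2}\right]^\kappa\le(n^3e^{-g})^\kappa\le n^{-\kappa}.$$

Suppose that no set of size at most $k$ is bad. Given $K$, choose $\omega\in K$ with at most $g$ crowded arcs, and let $J'_\omega$ consist of $b-g$ uncrowded arcs of $J_\omega$. Delete $\omega$ from $K$ and repeat. When an arc is first used, it belongs to at most $D$ of the current sets. It is thus used at most $D$ times.

*Property 2.* The case $a=0$ is trivial. Fix $\mathcal I$ with $a\ge1$, and put $p=at_\ell b$. For $j\in B_\ell$, let $X_j$ count the scenarios in the sum for which $j\in J_\omega$. This variable is binomial with mean $p/m$. Define

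$$Y=\sum_{j\in B_\ell}\left(X_j-\frac pm-\frac r\varepsilon\right)^+.$$

The inequality $(z-\theta)^+\le z^2/(4\theta)$ for $\theta>0$ gives $\mathbb EY\le\varepsilon p/r$. The variable $Y$ depends on $p$ independent choices, and changing one choice changes $Y$ by at most $1$. For such a variable, McDiarmid's inequality [10] states that $\Pr(Y\ge\mathbb EY+s)\le\exp(-2s^2/p)$ for $s>0$. Hence

$$\Pr(Y>2\varepsilon p/r)\le\exp(-2\varepsilon^2p/r^2)\le e^{-2ag}\le n^{-8a}.$$

Outside this event, every $H$ satisfies $\sum_{j\in H}X_j\le(p/m+r/\varepsilon)\beta m+2\varepsilon p/r$. Dividing by $t_\ell b$ gives Property 2, because $rm/(\varepsilon t_\ell b)\le\eta s_\ell$.

There are at most $n^a$ choices of $\mathcal I$. The total failure probability is at most $r(\sum_{\kappa\ge1}n^{-\kappa}+\sum_{a\ge1}n^{-7a})\le4r/n<1$. □

*Proof of Proposition 2.* Let $L_\omega(y)=y^\omega(J_\omega)-y^\omega(N^+\setminus I_\omega)$. We claim that

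$$\sum_{\ell=0}^{r-1}\frac1{t_\ell}\sum_{\omega\in\Omega_\ell}L_\omega(y)\le\varepsilon+(1+3\varepsilon)x(A)+\frac{2\eta}{m}\sum_{\ell=0}^{r-1}s_\ell\,x(B_\ell)\tag{2}$$

is valid for $S(\Omega)$. Fix $(x,y)\in X(\Omega)$, and put $a=x(A)$ and $\beta_\ell=x(B_\ell)/m$. We always have $L_\omega(y)\le x(J_\omega)/b$. If $I_\omega$ contains no open arc, the flow constraint gives $L_\omega(y)\le\varepsilon/n$. At most $\min\{a,s_\ell\}$ blocks of level $\ell$ contain an open arc. By Property 2, the left side of (2) is at most

$$\varepsilon+2\varepsilon a+\sum_\ell(\min\{a,s_\ell\}+\eta s_\ell)\beta_\ell.$$

It remains to show that $\sum_\ell(\min\{a,s_\ell\}-\eta s_\ell)\beta_\ell\le(1+\varepsilon)a$. Only levels with $\eta s_\ell<a$ can contribute positively. The highest such level $\ell^*$, if there is one, contributes at most $a$. The lower levels contribute at most

$$\sum_{\ell<\ell^*}s_\ell\le\frac{s_{\ell^*}}{G-1}=\varepsilon\eta s_{\ell^*}\le\varepsilon a.$$

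This proves (2).

Next, define a point $(\bar x,\bar y)$ as follows, with all unspecified entries equal to zero. Set

$$\bar x_{i_0}=1,\qquad\bar x_i=\frac1{|A|}\ \ (i\in A),\qquad\bar x_j=\min\left\{1,\frac{D+1}{s_\ell}\right\}\ \ (j\in B_\ell),$$

and, for $\omega\in\Omega_\ell$,

$$\bar y^\omega_{i_0}=\frac\varepsilon{s_\ell},\qquad\bar y^\omega_i=\frac{1-\varepsilon}{|A|}\ \ (i\in I_\omega),\qquad\bar y^\omega_j=\frac1{bs_\ell}\ \ (j\in J_\omega).$$

At this point, the left side of (2) equals $(1-\varepsilon)r$, and the right side is at most $1+6\varepsilon$. By Proposition 1, it now suffices to show that $(\bar x,\bar y)\in C_k(\Omega)$.

Fix $K\subseteq\Omega$ with $|K|\le k$, and apply Property 1 to each $K\cap\Omega_\ell$. We construct a random point of $X(K)$. Open $i_0$ and one uniformly random arc $i\in A$. For each level $\ell$, let $E_\ell$ be an event of probability $1/s_\ell$. For each $\omega\in K\cap\Omega_\ell$, proceed as follows.

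- If $i\in I_\omega$, open $J'_\omega$, and in scenario $\omega$ send $1/b$ units from $i$ to each arc of $J'_\omega$.
- If $E_\ell$ occurs, open $J_\omega\setminus J'_\omega$, and in scenario $\omega$ send $1/b$ units from $i_0$ to each of these arcs.

These flows are balanced and respect the capacities. Their expectation is $\bar y^K$. An arc of $B_\ell$ is opened by the first rule with probability at most $D/s_\ell$, and by the second with probability at most $1/s_\ell$. The expected first-stage vector is thus at most $\bar x$. Since $S(K)$ is closed under increasing $x$ within $[0,1]^n$, we conclude that $(\bar x,\bar y^K)\in S(K)$. □

## 4. Main Result and Corollaries

Theorem 1 shows that this construction gives the correct order for every $k$, and the correct leading constant in the ranges of its first two parts.

**Theorem 1.** Let $n\to\infty$ and $k=k(n)\ge1$. The worst-case gap over instances satisfying (A) behaves as follows.

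1. For every fixed integer $r\ge2$,

$$\rho(n,k)\to r\qquad\text{if}\qquad n^{1+1/r}\ln^2n\le k\le\frac{n^{1+1/(r-1)}}{\ln^2n}.$$

   If $k\ge n^2\ln^2n$, then $\rho(n,k)\to1$.

2. If $k\le n/\ln^2n$, then $\rho(n,k)=(1+o(1))\ln n/\ln\ln n$.

3. For every $k$, with absolute implied constants,

$$\rho(n,k)=\Theta\!\left(1+\frac{\ln n}{\ln(\ln n+k/n)}\right).$$

The same statements hold if the supremum is restricted to instances whose capacities and demand do not depend on the scenario.

*Proof.* See Appendix A. □

**Corollary 1.** If $\gamma>0$ is fixed and $1/\gamma$ is not an integer, then $\rho(n,\lfloor n^{1+\gamma}\rfloor)\to\lceil1/\gamma\rceil$. If $\alpha>1$ is fixed and not an integer, then the least $k$ with $\rho(n,k)\le\alpha$ is $n^{1+1/\lfloor\alpha\rfloor+o(1)}$.

*Proof.* The first claim is Part 1 of Theorem 1. For the second, put $r=\lfloor\alpha\rfloor$. The gap tends to $r<\alpha$ at $k=\lceil n^{1+1/r}\ln^2n\rceil$, and to $r+1>\alpha$ at $k=\lfloor n^{1+1/r}/\ln^2n\rfloor$. It is nonincreasing in $k$. □

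For example, the limiting gap is $3$ at $k=n^{1.49}$, is $2$ at both $k=n^{1.51}$ and $k=n^{1.99}$, and is $1$ at $k=n^{2.01}$.

The next corollary measures the collective strength of the facets in [11].

**Corollary 2.** Under (A), the relaxation defined by all single-scenario facets has gap at most $(1+o(1))\ln n/\ln\ln n$. There are instances with deterministic capacities and negative demand in which all of these facets are facets of $S(\Omega)$, and the gap is still $(1-o(1))\ln n/\ln\ln n$ after adding every valid inequality on at most $n/\ln^2n$ scenarios.

*Proof.* The single-scenario polytopes are full-dimensional under (A) [11, Proposition 1], so their facets define $C_1(\Omega)$. Apply Part 2 of Theorem 1 and Corollary 2 of [11]. □

By Proposition 1, a gap greater than $1$ requires more than $k$ scenarios. On each step of the staircase, a constant multiple of $k$ is enough.

**Corollary 3.** Fix an integer $r\ge2$ and $\delta>0$. For large $n$ and $n\le k\le n^{1+1/(r-1)}/\ln^2n$, some instance with $n$ arcs satisfying (A) has $|\Omega|=O_{r,\delta}(k)$ and $\rho_k(\Omega)\ge r-\delta$.

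*Proof.* Apply Proposition 2 with a fixed $\varepsilon\le\min\{1/10,\delta/(7r)\}$ whose reciprocal is an integer. Condition (1) holds for large $n$. □

**Remark 1.** Dual decomposition [4], applied to a partition of $\Omega$ into groups of size at most $k$, optimizes over a set containing $C_k(\Omega)$. Our lower bounds therefore apply to every such grouping. Our upper bounds use all groups of size at most $k$ simultaneously.

## 5. Conclusion and Future Work

With negative demands, all single-scenario facets survive in the extensive form, yet they can overestimate the recourse profit by a factor asymptotic to $\ln n/\ln\ln n$. A constant worst-case factor requires inequalities on $n^{1+\Omega(1)}$ scenarios, and from there the factor improves in integer steps.

Theorem 1 does not resolve the transitions. Within a factor $\ln^2n$ of $n^{1+1/r}$, it only places the gap between $r-o(1)$ and $r+1+o(1)$. For $k$ near $n$, it gives the order but not the leading constant. Our upper bounds also concern the entire closure. It would be useful to find explicit, efficiently separable families of inequalities with the same guarantees.

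## A. Proof of Main Result

We prove the upper bounds through four lemmas, and then combine them with Proposition 2. Parameters in this appendix are independent of those in Section 3.

Fix an instance satisfying (A), a point $(x,y)\in C_k(\Omega)$, and a valid inequality (V). By Proposition 1 and scaling, it suffices to bound $q^{\mathrm T}y$ under the assumption

$$\tau+c^{\mathrm T}x\le1.\tag{3}$$

This covers the case $\tau+c^{\mathrm T}x=0$, since every positive multiple of (V) then satisfies (3).

Add two permanently open arcs to obtain $V^+=N^+\cup\{i^*\}$ and $V^-=N^-\cup\{j^*\}$. On these arcs, set $x=1$ and $c=q=0$. In scenario $\omega$:

- arc $i^*$ has capacity $-d^\omega$ and carries $-d^\omega$;
- arc $j^*$ has capacity $u^\omega(N^+)-d^\omega$ and carries $y^\omega(N^+)-y^\omega(N^-)-d^\omega$.

This affine rule extends each feasible flow to a *balanced* flow, meaning one with equal totals on $V^+$ and $V^-$. Conversely, deleting the two arcs from any balanced flow within the capacities leaves a flow that satisfies the original flow constraint. Put $V=V^+\cup V^-$ and $\nu=n+2$.

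A *layer* $\lambda$ is specified by weights $w^\lambda\in\mathbb R^V_+$ and has the set function

$$f_\lambda(T)=\min\{w^\lambda(T\cap V^+),\ w^\lambda(T\cap V^-)\}.$$

A *pairing in $T$* assigns nonnegative amounts to pairs of arcs of $T$ on opposite sides, with total at most $w_i^\lambda$ at each arc $i$. The maximum total amount of a pairing is $f_\lambda(T)$. A random set $T$ *has marginals $x$* if $\Pr(i\in T)=x_i$ for every $i$.

**Lemma 2.** There is a finite family of layers, with numbers $v_\lambda$ summing to $q^{\mathrm T}y$, such that:

1. $\sum_\lambda f_\lambda(T)\le\tau+c(T)$ for every $T\subseteq V$.
2. For any collection of at most $k$ layers, some random set $T$ with marginals $x$ satisfies $\mathbb Ef_\lambda(T)\ge v_\lambda$ for every layer in the collection.

*Proof.* Fix a scenario and suppress its index. Put $p_i=-q_i$ on $V^+$ and $p_j=q_j$ on $V^-$. Let $p^{(1)}<\dots<p^{(h)}$ be the distinct values of $p$. For $1\le s<h$, define

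$$A_s=\{i\in V^+\mid p_i\le p^{(s)}\},\qquad B_s=\{j\in V^-\mid p_j>p^{(s)}\},\qquad\Delta_s=p^{(s+1)}-p^{(s)}.$$

For a balanced flow $z$ with $z(V^+)=z(V^-)=\varphi$, let $L_s(z)=z(A_s)+z(B_s)-\varphi$. Expanding $p_i=p^{(1)}+\sum_s\Delta_s\mathbf 1[p_i>p^{(s)}]$ gives

$$q^{\mathrm T}z=\sum_s\Delta_sL_s(z).$$

For each scenario and each $s$, create a layer $\lambda$ with weights $\Delta_su_i$ on $A_s\cup B_s$ and zero elsewhere. Set $v_\lambda=\Delta_sL_s(y)$, using the extended flow of that scenario. These numbers sum to $q^{\mathrm T}y$.

If $z$ is supported on $T$ and respects the capacities, then

$$\Delta_sL_s(z)\le\Delta_s\min\{z(A_s),z(B_s)\}\le f_\lambda(T).$$

Any $k$ layers come from a set $K$ of at most $k$ scenarios. Writing $(x,y^K)$ as a convex combination of points of $X(K)$ proves Part 2.

For Part 1, fix $T$. In each scenario that has a layer, put $\varphi=\max_s\min\{u(A_s\cap T),u(B_s\cap T)\}$. Route $\varphi$ units by filling $T\cap V^+$ in increasing order of $p$, and $T\cap V^-$ in decreasing order of $p$. The resulting flow has

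$$z(A_s)=\min\{\varphi,u(A_s\cap T)\},\qquad z(B_s)=\min\{\varphi,u(B_s\cap T)\}.$$

The sets $A_s$ increase with $s$, and the sets $B_s$ decrease. For every $s$, the larger of $u(A_s\cap T)$ and $u(B_s\cap T)$ is therefore at least $\varphi$, while the smaller is at most $\varphi$. Hence $\Delta_sL_s(z)=f_\lambda(T)$ for all layers of the scenario. Applying (V) to these flows, with the zero flow in all other scenarios, proves Part 1. □

Arcs with $x_i=0$ never occur in a random set with marginals $x$, so we delete them from $V$. Define

$$\mu_\lambda=\max\{\mathbb Ef_\lambda(T)\mid T\text{ has marginals }x\},\qquad\mu=\sum_\lambda\mu_\lambda.$$

Lemma 2 gives $v_\lambda\le\mu_\lambda$. A given nonempty set $T$ can be contained in a random set with marginals $x$ with probability $\min_{i\in T}x_i$. Since $f_\lambda$ is monotone and nonnegative,

$$f_\lambda(T)\le\frac{\mu_\lambda}{\min_{i\in T}x_i}.\tag{4}$$

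The next lemma is our rounding scheme. For a finite union $I$ of compact intervals in $(0,\infty)$, write $\|I\|=\int_I dt/t$.

**Lemma 3.** Let $0<\varepsilon\le1/10$ and $\beta>0$. Let $\Gamma\subset[1/\varepsilon,\infty)$ be a finite, possibly empty, union of compact intervals. There are numbers $W_\lambda\ge0$ with $\sum_\lambda W_\lambda\le\beta+\|\Gamma\|$ that have the following property.

Let $\lambda$ be a layer with weights $w$, and let $T$ have marginals $x$. For ordered pairs $(i,j)$ of arcs on opposite sides, let $z_{ij}=z_{ij}(T)\ge0$ satisfy

$$z_{ij}\le w_j,\qquad\sum_jz_{ij}\le w_i\mathbf 1[i\in T].\tag{5}$$

Suppose that each pair with $\mathbb Ez_{ij}>0$ has an interval $I_{ij}\subseteq x_i\Gamma\cap(0,\beta x_j]$ with $\|I_{ij}\|=\sigma$, and put $I_{ij}=\varnothing$ for the other pairs. Suppose also that

$$\sum_{i:\,t\in I_{ij}}\mathbb Ez_{ij}\le\varepsilon tw_j\qquad\text{for all }j\text{ and }t>0.\tag{6}$$

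Then $W_\lambda\ge(1-2\varepsilon)\sigma\sum_{i,j}\mathbb Ez_{ij}$.

*Proof.* For $t\in(0,\beta]$, declare each arc $i$ *active* independently, with probability $x_i/t$ if $t\in x_i\Gamma$ and probability zero otherwise. These probabilities are at most $\varepsilon$. Let $R_t$ consist of the active arcs and all arcs $j$ with $t\le\beta x_j$. Define

$$W_\lambda=\int_0^\beta\mathbb Ef_\lambda(R_t)\,dt.$$

We have $\int_0^\beta\Pr(i\in R_t)\,dt\le(\beta+\|\Gamma\|)x_i$. Part 1 of Lemma 2 and (3) now give $\sum_\lambda W_\lambda\le\beta+\|\Gamma\|$.

Fix $t$. Each active arc $i$ independently draws a copy $T_i$ of $T$ conditioned on $i\in T$. It offers the amount $Z_{ij}=z_{ij}(T_i)\mathbf 1[t\in I_{ij}]$ to arc $j$. Inactive arcs offer nothing. Then

$$\mathbb EZ_{ij}=\mathbf 1[t\in I_{ij}]\,\frac{\mathbb Ez_{ij}}t.$$

An active arc rejects all offers. An inactive arc $j$ accepts a total of $\min\{w_j,\sum_iZ_{ij}\}$. Every arc that receives a positive offer belongs to $R_t$, so the accepted offers form a pairing in $R_t$.

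Fix $j$ with $w_j>0$. The variables $U_i=Z_{ij}/w_j$ lie in $[0,1]$, and they are independent of one another and of whether $j$ is active. By (6), $s:=\sum_i\mathbb EU_i\le\varepsilon$. Therefore

$$\mathbb E\min\Big\{1,\sum_iU_i\Big\}\ge1-\prod_i(1-\mathbb EU_i)\ge1-e^{-s}\ge(1-\varepsilon)s.$$

Arc $j$ is inactive with probability at least $1-\varepsilon$. Hence $\mathbb Ef_\lambda(R_t)\ge(1-2\varepsilon)\sum_{i,j}\mathbb EZ_{ij}$, and integration over $t$ completes the proof. □

**Lemma 4.** We have $q^{\mathrm T}y\le\mu\le(1+o(1))\ln n/\ln\ln n$, where the $o(1)$ term depends only on $n$.

*Proof.* For large $n$, apply Lemma 3 with

$$\varepsilon=1/\ln\ln\nu,\qquad\beta=\varepsilon\ln\nu,\qquad\Gamma=[1/\varepsilon,\beta\nu].$$

Fix a layer, and let $T$ attain $\mu_\lambda$. Let $z(T)$ be a maximum pairing in $T$, with each pair listed once and oriented so that $x_i\le x_j$. Then (5) holds. Put $s_{ij}=\min\{x_j,\nu x_i\}$ and $I_{ij}=[s_{ij}/\varepsilon,\beta s_{ij}]$. This interval lies in $x_i\Gamma\cap(0,\beta x_j]$, and $\sigma=\ln(\varepsilon\beta)$.

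We check (6). If $x_j\le\varepsilon t$, then $\sum_i\mathbb Ez_{ij}\le w_jx_j\le\varepsilon tw_j$. Otherwise, $t\in I_{ij}$ forces $\nu x_i\le\varepsilon t$. Each of the at most $\nu$ terms in (6) is then at most $w_jx_i\le\varepsilon tw_j/\nu$.

Summing the conclusion of Lemma 3 over all layers gives

$$\mu\le\frac{\beta+\ln(\varepsilon\beta\nu)}{(1-2\varepsilon)\ln(\varepsilon\beta)}=(1+o(1))\frac{\ln n}{\ln\ln n}.\qquad\square$$

**Lemma 5.** Fix $0<\varepsilon\le1/10$. Suppose that $n$ is sufficiently large in terms of $\varepsilon$, and that $k\ge n\ln^3n$. Put $G=k/(n\ln^2n)$ and $r=\lceil\ln n/\ln G\rceil$. Then $q^{\mathrm T}y\le(1+6\varepsilon)r$.

*Proof.* We split each pairing into an ordinary part and an exceptional part. Rounding will bound the exceptional parts by about $r-1$, and sampling will bound the ordinary parts by about $1$.

We may assume that $G\ge\ln n\ge1/\varepsilon$. Put $D=2eG/\varepsilon^2$ and $M=\nu/\varepsilon$. Take the numbers $W_\lambda$ from Lemma 3 with $\beta=\varepsilon$ and $\Gamma=\bigcup_{h=1}^{r-1}[G^h,eG^h]$. Then

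$$\sum_\lambda W_\lambda\le r-1+\varepsilon.\tag{7}$$

**Step 1: Splitting the pairings.** The *scale* of arc $i$ is the power of two $\theta_i$ with $\theta_i/2<x_i\le\theta_i$. A *group* consists of all arcs of $V$ with a given scale and a given side. For a nonempty set $T$ with smallest scale $\theta_0$, define

$$\widehat T=T\cup\{j\mid\theta_j>M\theta_0\}.$$

A random set $T$ with marginals $x$ contains $i^*$, so it is nonempty. If $j\in\widehat T\setminus T$, then $T$ contains an arc $i$ with $x_i<2x_j/M$. A union bound over the at most $\nu$ such arcs gives

$$\Pr(j\in\widehat T)\le(1+2\varepsilon)x_j.\tag{8}$$

Call a nonempty set $Q$ *admissible* if its largest scale $\theta(Q)$ is at most $M$ times its smallest scale. The *prefixes* of $T$ are the sets $\{i\in T\mid\theta_i\le\theta\}$, where $\theta\le M\theta_0$ ranges over the scales occurring in $T$. They are admissible, and the largest prefix $Q$ satisfies $\widehat Q=\widehat T$.

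Fix a layer $\lambda$ with weights $w$. We define a maximum pairing in $\widehat Q$ recursively for each admissible $Q$, making all choices once and for all. If $Q$ has only one scale, take any maximum pairing and call all of it *ordinary*.

Otherwise, put $\theta=\theta(Q)$, and obtain $Q'$ by deleting the arcs of scale $\theta$ from $Q$. The pairing in $\widehat{Q'}$ exhausts the weights on one side. Let $H$ be the group of scale $\theta$ on that side. Pair off unused weight until the pairing is maximum in $\widehat Q$. Every added amount has one endpoint in $Q\cap H$. Call an added amount *exceptional* if both of the following hold, and *ordinary* otherwise:

- $w(H)>D\mu_\lambda/\theta$;
- its other endpoint has scale less than $\theta/D$.

Let $\operatorname{ord}_\lambda(Q)$ be the ordinary amount added in the step for $Q$. We claim that

$$0\le\operatorname{ord}_\lambda(Q)\le\frac{2D\mu_\lambda}{\theta(Q)}.\tag{9}$$

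If $Q$ has one scale, this follows from (4). If $w(H)\le D\mu_\lambda/\theta$, it holds because the added amount is at most $w(H)$. In the remaining case, the added ordinary amounts pair arcs with $x_i>\theta/(2D)$, and (4) applies again.

Let $\operatorname{exc}_\lambda(T)$ be the total exceptional amount added over all prefixes of $T$. Then

$$f_\lambda(T)\le f_\lambda(\widehat T)=\sum_{Q\text{ prefix of }T}\operatorname{ord}_\lambda(Q)+\operatorname{exc}_\lambda(T).\tag{10}$$

**Step 2: The exceptional part.** We show that every random set $T$ with marginals $x$ satisfies

$$\mathbb E\operatorname{exc}_\lambda(T)\le\frac{W_\lambda}{1-2\varepsilon}.\tag{11}$$

Both endpoints of an exceptional amount have scale at most $M\theta_0$, so both belong to $T$. Hence $\operatorname{exc}_\lambda(T)\le f_\lambda(T)$, and its expectation is at most $\mu_\lambda$.

Let $\xi_{iH}(T)$ be the exceptional amount with lower-scale endpoint $i$ and higher-scale endpoint in the group $H$. Spread this amount over the entire group by setting

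$$z_{ij}=\xi_{iH}\,\frac{w_j}{w(H)}\qquad(j\in H),$$

with $z_{ij}=0$ if $w(H)=0$. We have $\xi_{iH}\le w(H)$ and $\sum_H\xi_{iH}\le w_i\mathbf 1[i\in T]$, so (5) holds. Also, $\sum_{i,j}z_{ij}=\operatorname{exc}_\lambda(T)$. The group $H$ of an arc $j$ receives exceptional amounts only if $w(H)>D\mu_\lambda/\theta_j$. Therefore

$$\sum_i\mathbb Ez_{ij}\le\frac{w_j\theta_j}D\le\frac{2w_jx_j}D.\tag{12}$$

If $\mathbb Ez_{ij}>0$, then $D<\theta_j/\theta_i\le M$, and so $D/2<x_j/x_i<2M$. Let $h$ be the largest integer with $eG^hx_i\le\varepsilon x_j$. Since $\varepsilon D/(2e)\ge G$, we have $h\ge1$. Since $G^h<2\nu/e<n\le G^r$, we have $h\le r-1$. In particular, no such pair exists when $r=1$.

Set $I_{ij}=[G^hx_i,eG^hx_i]$. This interval lies in $x_i\Gamma\cap(0,\varepsilon x_j]$, and $\|I_{ij}\|=1$. By the maximality of $h$, every $t\in I_{ij}$ satisfies

$$t>\frac{\varepsilon x_j}{eG}=\frac{2x_j}{\varepsilon D}.$$

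Together with (12), this proves (6). Lemma 3 now gives (11).

**Step 3: The ordinary part.** Discard the layers with $\mu_\lambda=0$. They have $v_\lambda\le0$, so the remaining layers satisfy $q^{\mathrm T}y\le\sum_\lambda v_\lambda$. If no layers remain, we are done.

Draw $\lambda_1,\dots,\lambda_k$ independently, choosing $\lambda$ with probability $\mu_\lambda/\mu$. For numbers $a=(a_\lambda)$, write

$$\langle a\rangle=\frac\mu k\sum_{s=1}^k\frac{a_{\lambda_s}}{\mu_{\lambda_s}}.$$

If $a$ does not depend on the sample, then $\mathbb E\langle a\rangle=\sum_\lambda a_\lambda$.

For admissible $Q$, let $X_Q=\langle\operatorname{ord}(Q)\rangle$. By (9), this is a sum of independent terms in $[0,b_Q]$, where $b_Q=2D\mu/(k\theta(Q))$. Since $e^{\varepsilon s}\le1+\varepsilon(1+\varepsilon)s$ for $s\in[0,1]$, the variable

$$Y_Q=\exp\!\left(\frac{\varepsilon\,(X_Q-(1+\varepsilon)\mathbb EX_Q)}{b_Q}\right)$$

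has expectation at most $1$. Put $Z=1+\sum_Q\nu^{-|Q|}Y_Q$, where the sum is over admissible sets. Then $\mathbb EZ\le(1+1/\nu)^\nu\le e$, and hence $\mathbb E\ln Z\le1$.

For every sample and every admissible $Q$, we have $Y_Q\le(\nu Z)^{|Q|}$. Equivalently,

$$X_Q\le(1+\varepsilon)\sum_\lambda\operatorname{ord}_\lambda(Q)+\frac{2D\mu\ln(\nu Z)}{\varepsilon k}\cdot\frac{|Q|}{\theta(Q)}.\tag{13}$$

Because scales are powers of two,

$$\sum_{Q\text{ prefix of }T}\frac{|Q|}{\theta(Q)}\le\sum_{i\in T}\frac2{\theta_i}\le\sum_{i\in T}\frac2{x_i}.$$

Sum (13) over the prefixes of $T$, and use (10) and Part 1 of Lemma 2. For every sample and every nonempty $T$, we obtain

$$\langle f(T)\rangle\le(1+\varepsilon)\big(\tau+c(\widehat T)\big)+\frac{4D\mu\ln(\nu Z)}{\varepsilon k}\sum_{i\in T}\frac1{x_i}+\langle\operatorname{exc}(T)\rangle.\tag{14}$$

**Step 4: Using the closure.** Fix the sample, and let $T$ be the random set given by Part 2 of Lemma 2 for the sampled layers. Its distribution depends on the sample, but (8) and (11) hold for every distribution with marginals $x$. Averaging (14) over $T$ and using (3) gives

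$$\langle v\rangle\le(1+\varepsilon)(1+2\varepsilon)+\frac{4D\mu\nu\ln(\nu Z)}{\varepsilon k}+\frac{\langle W\rangle}{1-2\varepsilon}.$$

Neither $v$ nor $W$ depends on the sample. Averaging over the sample and using (7), we find that

$$q^{\mathrm T}y\le(1+\varepsilon)(1+2\varepsilon)+\frac{8e\mu\nu(1+\ln\nu)}{\varepsilon^3n\ln^2n}+\frac{r-1+\varepsilon}{1-2\varepsilon}.$$

By Lemma 4, the middle term is $O(1/(\varepsilon^3\ln\ln n))$, so it is at most $\varepsilon$ for large $n$. Since $\varepsilon\le1/10$, the right side is then at most $(1+6\varepsilon)r$. □

*Proof of Theorem 1.* By Proposition 1, the bounds on $q^{\mathrm T}y$ in Lemmas 4 and 5 are upper bounds on $\rho(n,k)$. All nontrivial lower bounds below come from Proposition 2, whose instances have deterministic capacities and demand.

**Part 1:** Fix $r\ge1$ and an integer $1/\varepsilon\ge10$. If $k\ge n^{1+1/r}\ln^2n$, then $G\ge n^{1/r}$ in Lemma 5. Hence $\rho(n,k)\le(1+6\varepsilon)r$ for large $n$.

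If $r\ge2$ and $k\le n^{1+1/(r-1)}/\ln^2n$, the bracket in (1) is $o(n^{1/(r-1)})$. Proposition 2 then gives $\rho(n,k)\ge(1-7\varepsilon)r$ for large $n$. For $r=1$, the bound $\rho(n,k)\ge1$ holds by definition. Letting $\varepsilon\to0$ proves Part 1.

**Part 2:** The upper bound is Lemma 4. For the lower bound, fix an integer $1/\varepsilon\ge10$ and take $r=\lfloor(1-\varepsilon)\ln n/\ln\ln n\rfloor$. If $k\le n/\ln^2n$, the bracket in (1) is $O_\varepsilon(\ln n)$. Its $(r-1)$th power is at most $n^{1-\varepsilon+o(1)}$, so Proposition 2 applies for large $n$. Again let $\varepsilon\to0$.

**Part 3:** Put $\Phi=\ln n+k/n$, and let $n$ be large. If $k\le n\ln^4n$, then $\ln\Phi\le5\ln\ln n$, and Lemma 4 gives the upper bound. If $k>n\ln^4n$, then $G\ge(k/n)^{1/2}\ge\Phi^{1/4}$, and Lemma 5 with $\varepsilon=1/10$ gives the upper bound.

For the lower bound, take $\varepsilon=1/10$ and $r=1+\lfloor\ln n/(5\ln\Phi)\rfloor\le\ln n$. The bracket in (1) is $O((1+k/n)\ln^3n)$, which is at most $\Phi^5$ for large $n$. If $r\ge2$, Proposition 2 gives $\rho(n,k)\ge3r/10$. If $r=1$, the same bound is trivial. This proves Part 3. □
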